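\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The shortest lesson for the batch learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The batch learner identifies one of $n+1$ concepts by intersecting
the meanings of the words he hears. We ask how many of these words
were needed. For independent concepts with uniformly distributed
overlaps he hears on the order of $n$ words, and the smallest subset
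of them that identifies the concept has
$(1+o(1))\pi\sqrt{n/(3\log n)}$ elements. We find the corresponding
formula for every overlap density with power behavior at $1$. It
follows from a theorem on random set cover with arbitrary, unequal
probabilities: under a Lindeberg condition, the first moment bound is
asymptotically exact. We also find the optimum for a teacher who must
keep or discard each word as it comes. Its order is the same, but its
constant is given by a variational formula of Parisi type and is
always strictly larger.
\end{abstract}
\maketitle

\section*{Introduction}

Rivin \cite{R} studied how long the batch learner must listen before
he can identify a concept, in the random overlap model of Komarova
and Rivin \cite{KR}. The answer is dictated by the few wrong concepts
closest to the right one, and most of the words recorded while the
student waits for these to go are of no use to him. How many of the
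recorded words were needed? This is the number that the student would
have to retain from his record. It is also the learning time that a
teacher could achieve simply by leaving words out.

Call a set of words a \emph{lesson} if it identifies the concept.
Here is the main case of our result, whose general form is
Theorem~\ref{main}.

\begin{itheorem}\label{A}
Let the concepts be independent, and let the density of the overlaps
satisfy $f(1-x)\sim cx^{\alpha-1}$ as $x\to0$, where $c,\alpha>0$.
Put $z_\alpha=\Gamma(\alpha)\zeta(1+\alpha)$ and
$$m(B)=\left(\frac{\alpha(1+\alpha)\,B\,c\,n}{\log n}\right)^{1/(1+\alpha)}.$$
Consider the words heard by the batch learner up to the moment he
finishes. With probability tending to $1$:
\begin{itemize}
\item the shortest lesson among them has $(1+o(1))\,m(z_\alpha)$
words, which for uniform overlaps is
$$(1+o(1))\,\pi\sqrt{\frac{n}{3\log n}};$$
\item a teacher who must keep or discard each word before seeing the
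next can extract a lesson of $(1+o(1))\,m(\kappa_\alpha)$ words, and
no such teacher achieves a smaller constant.
\end{itemize}
The constant $\kappa_\alpha$ is given by Definition~\ref{kappadef},
and $z_\alpha<\kappa_\alpha<\infty$ for every $\alpha$.
\end{itheorem}

After describing the student and his teachers, we set up the model in
Section~1 and discuss earlier work in Section~2. Section~3 contains
bounds valid for all overlaps. Section~4 finds the shortest lesson for
arbitrary overlaps satisfying a Lindeberg condition, and Section~5
specializes to random ones. Section~6 treats the teacher without
foresight, and Section~7 assembles and compares the results.

\subsection*{Batch Learning}
There are concepts $R_0,\dots,R_n$, and a stream of words, all of
which refer to $R_0$. A word \emph{eliminates} each concept to which
it does not refer. A concept \emph{survives} a set of words if none
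of them eliminates it, so a lesson is a set whose only survivor is
$R_0$. The batch learner finishes at the first time $k_0$ at which the
words heard form a lesson. From now on, survivors are counted among
the wrong concepts only.

\subsection*{Teaching with and without Foresight}
A teacher passes some words of the stream on to the student, and we
count the words he keeps. With foresight he sees all the available
words and picks a shortest lesson. An \emph{online} teacher decides on
each word irrevocably when it arrives. He may use the past, the
overlaps, private randomness and unlimited computation.

\section{The mathematical model}

The \emph{overlap} $p_i\in(0,1)$ is the probability that a word refers
to $R_i$, and $q_i=1-p_i$. Given the overlaps, the words are
independent and identically distributed. We adopt the independence
hypothesis of \cite{R}: a word eliminates different concepts
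independently. A set of words always means a set of positions in the
stream.

Let $K(N)$ be the size of the shortest lesson among the first $N$
words, with $K(N)=\infty$ if $N<k_0$. It is convenient to use also
$$D(N)=\min_A\bigl(|A|+\text{number of survivors of }A\bigr),$$
where $A$ ranges over the subsets of the first $N$ words. This is
nonincreasing in $N$. If $N\ge k_0$, each survivor can be removed by
adding one word, so
\begin{equation}\label{KD}
K(N)=D(N)\qquad\text{for }N\ge k_0.
\end{equation}

In Sections 3 and 4 the overlaps are arbitrary numbers, which may
depend on $n$. In Sections 5--7 they are independent random variables
with a fixed density $f$ satisfying
\begin{equation}\label{dens}
f(1-x)\sim cx^{\alpha-1}\qquad(x\to0),
\end{equation}
and probabilities include the choice of overlaps. In the notation of
\cite{R}, $\alpha=\beta+1$. Logarithms are natural, and \emph{with
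high probability} means with probability tending to $1$ as
$n\to\infty$.

\section{Previous results}

The probability that $k$ given words form a lesson is
$\prod_i(1-p_i^k)$, and under \eqref{dens} the time $k_0$ has order
$n^{1/\alpha}$ \cite{R}. Indeed,
$\E p_1^k\sim c\Gamma(\alpha)k^{-\alpha}$ and
$\Prob(k_0\le k)=(1-\E p_1^k)^n$, so that
\begin{equation}\label{frechet}
\Prob(k_0\le xn^{1/\alpha})\to\exp(-c\Gamma(\alpha)x^{-\alpha})
\qquad(x>0).
\end{equation}

The obvious online teacher keeps a word whenever it eliminates a new
concept. This is the selective sampling rule of Cohn, Atlas and Ladner
\cite{CAL}, and its performance can be read off from a classical
result.

\begin{theorem}[Karlin \cite{Ka}]\label{karlin}
Let $\tau_1,\tau_2,\dots$ be independent, identically distributed
positive integers with $\Prob(\tau_1=t)\sim At^{-1-\alpha}$. The
number of distinct values among $\tau_1,\dots,\tau_n$ is almost surely
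asymptotic to $\Gamma(\frac{\alpha}{1+\alpha})(An)^{1/(1+\alpha)}$.
\end{theorem}

Take $\tau_i$ to be the time at which $R_i$ is eliminated. Then
$A=c\Gamma(1+\alpha)$, and for uniform overlaps the obvious teacher
keeps about $\sqrt{\pi n}$ words.

A lesson is a teaching set in the sense of Goldman and Kearns
\cite{GK}. For $N\ge k_0$, the number $K(N)$ is the version space
compression set size of the sample, studied by Hanneke and by El-Yaniv
and Wiener. Wiener, Hanneke and El-Yaniv \cite{WHE} showed that, in
general, this quantity controls the cost of selective sampling up to
logarithmic factors. Teaching by discarding part of a random sample
was studied for other learners by Ma et al.\ \cite{Ma}.

Finding $K(N)$ is also a random set cover problem. Vercellis \cite{V}
found its asymptotics when all $q_i$ equal one fixed constant. For
equal $q_i$ that may tend to zero, Arpino, Dmitriev and Grometto
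\cite{ADG} determined the optimum up to constant factors. Lovig and
Zadik \cite{LZ} obtained sharp asymptotics for the related maximum
coverage problem, again with equal probabilities.
Theorem~\ref{general} gives the exact constant and allows the $q_i$ to
be unequal. Both features are needed for Theorem~\ref{A}, because
concepts with $q_i$ at every multiple of $1/K$ contribute to the
constant. We know of no earlier result of this generality.

Several of our tools are borrowed. The planting argument of Section~4
adapts the proof by Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} of
the spread lemma of \cite{ALWZ,FKNP}. Truncating on all subsets of a
solution is the flatness device of \cite{BBSV}, also used in
\cite{LZ}. Simulating a distribution by rejection, at a cost
exponential in its relative entropy, is standard \cite{HJMR}. Gaps
between online and unrestricted optima are known for independent sets
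in random graphs \cite{GKW}. Our formula for $\kappa_\alpha$ resembles
the Parisi-type formula for the algorithmic threshold of spin glasses
\cite{EMS,HS}, though we use no result from that theory.

\section{General bounds on the length of a lesson}

Put
$$h_i(k)=-\log(1-p_i^k),\qquad H(k)=\sum_{i=1}^n h_i(k).$$
Both decrease with $k$, and $k$ given words form a lesson with
probability $e^{-H(k)}$. A union bound gives the first estimate.

\begin{lemma}\label{first}
For $1\le m\le N$,
$$\Prob(K(N)\le m)\le\exp\bigl(m\log(eN/m)-H(m)\bigr).$$
\end{lemma}

We shall often use the inequality
\begin{equation}\label{conc}
1-x^t\ge t(1-x)\qquad(0<x\le1,\ 0\le t\le1).
\end{equation}
It gives $h_i(k)\le h_i(m)+\log(m/k)$ for $k\le m$. Since also
$p_i^m\le h_i(m)$, for $0<\delta<1$, $k=\lceil\delta m\rceil$ and
$C_\delta=2+\log(1/\delta)$ we have
\begin{equation}\label{compare}
1+h_i(k)\le C_\delta+h_i(m),\qquad
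p_i^m\bigl(1+h_i(k)\bigr)\le C_\delta h_i(m).
\end{equation}

The next lemma loses constant factors, and will serve to dispose of
small sets of survivors.

\begin{lemma}\label{halving}
Let $k\ge1$ be an integer and $U$ a set of concepts with
$\sum_{i\in U}(1+h_i(k))\le kb$. There is an online rule which reads
on average at most $4ke^{2b}$ words, keeps at most $4k$ of them, and
leaves at most $4k$ survivors in $U$.
\end{lemma}

\begin{proof}
Increasing $k$ preserves the hypothesis. It therefore suffices to
treat $k$ a power of $2$, with $2k$ in place of $4k$.

List $U$ by decreasing overlap, and cut the list into consecutive
groups $G_0,G_1,\dots$ of size $k$, the last possibly smaller. Give up
on $G_0$. For $j\ge1$ let $\psi_j$ be the maximum of $1+h_i(k)$ on
$G_j$. It is at most the average of $1+h_i(k)$ on $G_{j-1}$, so
$\sum_{j\ge1}\psi_j\le b$.

Call $G_j$, $j\ge1$, \emph{open} while more than $k/4$ of its members
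survive the words kept so far. Keep a word if it eliminates a survivor
in every open group. If $p$ is the largest overlap in an open group
$G_j$, a word does this for $G_j$ with probability at least
$$1-p^{k/4}\ge\tfrac14(1-p^k)=\tfrac14e^{1-\psi_j}\ge e^{-2\psi_j}.$$
By independence, a word is kept with probability at least $e^{-2b}$.
After at most $k$ kept words no group is open.

The set $U'$ of survivors in $G_1\cup G_2\cup\cdots$ now satisfies
$\sum_{U'}(1+h_i(k))\le kb/4$, and it is empty if $k=1$. Since
$1+h_i(k/2)\le2(1+h_i(k))$, it satisfies the hypothesis with $k/2$ in
place of $k$. Repeat, and use $k+k/2+\dots+1<2k$.
\end{proof}

Define the \emph{weight} of a set of concepts by
$$W_k(U)=\sum_{i\in U}p_i^k\bigl(1+h_i(k)\bigr).$$

\begin{corollary}\label{finish}
For every $k\ge1$, $L>0$ and $U$ there is an online rule which, with
probability at least
$$1-\frac{4W_k(U)}{kL}-5e^{-L/4},$$
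reads at most $ke^{3L/4}$ words, keeps at most $5k$, and leaves at
most $4k$ survivors in $U$.
\end{corollary}

\begin{proof}
Keep the first $k$ words. The sum of $1+h_i(k)$ over their survivors
in $U$ has mean $W_k(U)$. If it is at most $kL/4$, apply
Lemma~\ref{halving} with $b=L/4$. The two error terms come from
Markov's inequality, applied to this sum and to the number of words
read.
\end{proof}

\section{Arbitrary overlaps}

Given sequences $m$ and $N$, write $L=\log(N/m)$ and $h_i=h_i(m)$. The
\emph{Lindeberg condition} is
\begin{equation}\label{lind}
\sum_{i:\ h_i>\eta L}h_i=o(mL)\qquad\text{for every fixed }\eta>0.
\end{equation}

\begin{proposition}\label{upper}
Suppose that $m\to\infty$, $L\to\infty$, \eqref{lind} holds, and
$H(m)\le(1-\eps)mL$ for a fixed $\eps>0$. Then $D(N)\le(1+o(1))m$ with
high probability.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ and let $k=\lceil\delta m\rceil$. We may decrease
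$\eps$ at will, so assume $\eps\le\delta/2$. By \eqref{lind} there is
$\ell\to\infty$ with $\ell=o(L)$ and $\sum_{h_i>\ell}h_i=o(mL)$. By
\eqref{compare}, the concepts with $h_i>\ell$ have total weight
$W_k=o(mL)$. We ignore them in Steps 1 and 2, where lessons, survivors
and $H=H(m)$ refer to the remaining concepts.

\smallskip\noindent\emph{Step 1: most lessons are good.}
For a lesson $A$ of $m$ words and $S\subsetneq A$, put
$$X_S=\sum_{i\text{ survives }S}h_i(m-|S|),$$
and put $X_A=0$. Thus $e^{-X_S}$ is the probability that $S$ together
with $m-|S|$ fresh words is a lesson. Let
$$s=\eps^2mL/2,\qquad \mu=\eps^{\delta/2}C_\delta\, mL.$$
Call a set $A$ of $m$ words \emph{good} if it is a lesson and
\begin{itemize}
\item[(a)] $X_S\ge(1-|S|/m)H-s$ for every $S\subseteq A$;
\item[(b)] for every $S\subseteq A$ with $|S|\le\eps m$, the survivors
of $A\setminus S$ have weight $W_k$ at most $3\mu$.
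\end{itemize}
We claim that $m$ random words, conditioned to be a lesson, are good
with probability at least $1/2$ when $n$ is large. The concepts remain
independent under this conditioning.

For (a), fix $S$ of size $j<m$. For one concept write $a=p_i^j$,
$b=p_i^{m-j}$ and $z=(1-b)/(1-ab)$. Its contribution $\xi_i$ to $X_S$
equals $-\log(1-b)$ with probability $az$, and is $0$ otherwise. We
have $z\ge1-j/m$ by \eqref{conc}, and
$-a\log(1-b)\ge-\log(1-ab)=h_i$ by convexity. Hence
$$\E\xi_i\ge(1-j/m)h_i.$$
If $ab\le1/2$, the inequality $x\log^2x\le1-x$ on $(0,1]$ gives
$$\E\xi_i^2\le2a(1-b)\log^2(1-b)\le2ab\le2h_i.$$
If $ab>1/2$, then $h_i>\log2$, and $-\log(1-b)=h_i-\log z$ gives
$$\E\xi_i^2\le2h_i^2+2z\log^2z\le2h_i^2+8e^{-2}\le2h_i^2+2h_i.$$
So $\sum_i\E\xi_i^2\le2(1+\ell)mL$. For independent nonnegative
variables, the inequality $e^{-x}\le1-x+x^2/2$ yields the lower tail
bound
$$\Prob(X_S\le\E X_S-s)
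\le\exp\left(-\frac{s^2}{2\sum_i\E\xi_i^2}\right).$$
As $\ell=o(L)$, this is at most $4^{-m}$ for large $n$.

For (b), fix $S$ of size $j\le\eps m$. Concept $i$ survives
$A\setminus S$ with probability $p_i^{m-j}(1-p_i^j)/(1-p_i^m)$. This
is at most $p_i^{m-j}$, and by \eqref{conc} it is at most $j/m$. It is
therefore at most
$$\min\bigl(\eps,p_i^{(1-\eps)m}\bigr)
\le\eps^{\delta/2}p_i^{(1-\delta)m}.$$
By \eqref{compare}, the weight of the survivors has mean at most
$\eps^{\delta/2}C_\delta H\le\mu$. It is a sum of independent terms
lying in $[0,C_\delta+\ell]$. By Chernoff's bound it exceeds $3\mu$
with probability at most $\exp(-\mu/(C_\delta+\ell))\le4^{-m}$. A
union bound over $S$ proves the claim.

\smallskip\noindent\emph{Step 2: planting.}
Let $N'=\lfloor N/2\rfloor$, and let $Z$ count the good subsets of a
collection of $N'+m$ words. If all these words are independent, the
mean $\bar Z$ of $Z$ satisfies
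$$\bar Z\ge\tfrac12\binom{N'+m}{m}e^{-H}.$$
Consider instead the first $N'$ words of the stream, together with an
independent set $A^*$ of $m$ words conditioned to be good. After a
random permutation, this collection has density $Z/\bar Z$ with
respect to the independent one. For this collection, then,
\begin{equation}\label{sizebias}
\Prob(Z\le\eta\bar Z)\le\eta\qquad(\eta>0).
\end{equation}
Let $Z'$ count the good sets that share at least $\eps m$ words with
$A^*$. We have
$$\binom{N'}{m-j}\Big/\binom{N'+m}{m}
\le\left(\frac{m}{N'+m}\right)^j\le2^je^{-jL}.$$
Using property (a) of $A^*$, and summing over $S\subseteq A^*$ with
$|S|\ge\eps m$, we get
\begin{align*}
\frac{\E(Z'\mid A^*)}{\bar Z}
&\le\frac1{\bar Z}\sum_S\binom{N'}{m-|S|}e^{-X_S}
\le2\sum_S2^{|S|}e^{|S|(H/m-L)+s}\\
&\le2\cdot3^me^{-\eps^2mL/2}.
\end{align*}
This tends to $0$. By Markov's inequality and \eqref{sizebias},
$Z>Z'$ with high probability. So some good set $A$ has
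$|A\cap A^*|<\eps m$. By property (b) of $A$, the survivors of
$A\setminus A^*$ have weight at most $3\mu$. The words of
$A\setminus A^*$ all belong to the stream.

\smallskip\noindent\emph{Step 3: the remaining concepts.}
Restore the ignored concepts. With high probability, the first $N'$
words contain a set of at most $m$ words whose survivors have weight
at most $3\mu+o(mL)$. Apply Corollary~\ref{finish} to these survivors,
using the words after position $N'$, of which there are at least
$N/2\ge ke^{3L/4}$. We obtain
$$\limsup_{n\to\infty}\Prob\bigl(D(N)>m+9k\bigr)
\le12\,\eps^{\delta/2}C_\delta/\delta.$$
Let $\eps\to0$, and then $\delta\to0$.
\end{proof}

\begin{theorem}\label{general}
Let the overlaps be arbitrary, and let $m$ be the least positive
integer for which
$$\left(\frac Nm\right)^m\prod_{i=1}^n(1-p_i^m)\ge1.$$
Suppose that $m\to\infty$, $N/m\to\infty$ and \eqref{lind} holds. Then
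for every $\delta>0$,
$$\Prob\bigl(k_0\le N\text{ and }|K(N)-m|>\delta m\bigr)\to0.$$
\end{theorem}

\begin{proof}
Let $0<\delta<1$. By minimality,
$H(\lfloor(1-\delta)m\rfloor)\ge H(m-1)>(m-1)L$, so Lemma~\ref{first}
gives the lower bound. Since $H(m)\le mL$ and each $h_i(\cdot)$ is
decreasing, Proposition~\ref{upper} applies with
$\lceil(1+\delta/2)m\rceil$ in place of $m$. With \eqref{KD} it gives
the upper bound.
\end{proof}

\begin{example}
If all $q_i$ equal $q$, then $h_i\le mL/n$, so \eqref{lind} holds
whenever $m=o(n)$. Suppose for instance that $q\to0$, $Nq\to\infty$
and $nq\sim\gamma\log(Nq)$; this corresponds to the threshold regime
of \cite{ADG}. Then on the event $k_0\le N$ we have $K(N)\sim y/q$ in
probability, where $y$ solves $e^{-y}+e^{-y/\gamma}=1$.
\end{example}

\begin{example}
Condition \eqref{lind} cannot be omitted. If all $q_i=n^{-3}$ and
$N=n^4$, then $m\sim2n/3$, and $k_0\le N$ with high probability. But
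the expected number of times that a pair of concepts is eliminated by
a single word is at most $1/2$. Hence $K(N)\sim n$.
\end{example}

\section{Random overlaps}\label{random}

Assume \eqref{dens} from now on. We allow the teacher more words than
the batch learner would have heard. Fix a sequence $N_0\ge0$ of
integers with $\log(1+N_0)=o(n)$, and make the first
$$N_*=\max(N_0,k_0)$$
words available. Put $N_1=\max(N_0,n^{1/\alpha})$ and
\begin{equation}\label{scale}
\Lambda=\log N_1-\frac{\log n}{1+\alpha},\qquad
m(B)=\left(\frac{Bcn}{\Lambda}\right)^{1/(1+\alpha)}.
\end{equation}
For $N_0=0$ this is the $m(B)$ of Theorem~\ref{A}. In all cases
$\Lambda\ge\log n/(\alpha(1+\alpha))$ and $m(B)\to\infty$.

Let $N_\pm=\lfloor N_1(\log n)^{\pm1}\rfloor$. By \eqref{frechet},
$N_-\le N_*\le N_+$ with high probability. For a fixed $B>0$ and
integers $m\sim m(B)$, write
$$y_i=-m\log p_i,\qquad M=cn/m^\alpha,\qquad
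d\nu=y^{\alpha-1}\,dy.$$
Then
\begin{equation}\label{rel}
M\sim m\Lambda/B,\qquad \log(N_\pm/m)\sim\Lambda.
\end{equation}

\begin{lemma}\label{lln}
If $g$ is measurable and $|g(y)|\le C(1+|\log y|)e^{-y/C}$ for some
$C$, then $M^{-1}\sum_ig(y_i)\to\int_0^\infty g\,d\nu$ in probability.
\end{lemma}

\begin{proof}
The density of $r=-\log p_1$ is asymptotic to $cr^{\alpha-1}$ at $0$,
and so is at most $2cr^{\alpha-1}$ on some interval $(0,r_0)$. The
event $r\ge r_0$ contributes $o(m^{-\alpha})$ to $\E g(mr)$. Dominated
convergence now gives $n\E g(y_1)/M\to\int g\,d\nu$. In the same way
$n\E g(y_1)^2=O(M)$. Apply Chebyshev's inequality.
\end{proof}

Each argument below uses finitely many instances of this lemma. By
passing to almost surely convergent subsequences, we may condition on
the overlaps and treat these instances as deterministic limits.

\begin{theorem}\label{offline}
$K(N_*)/m(z_\alpha)\to1$ in probability.
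\end{theorem}

\begin{proof}
We have $h_i(m)=h(y_i)$, where $h(y)=-\log(1-e^{-y})$, and
$$\int h\,d\nu=\sum_{r\ge1}\frac1r\int_0^\infty e^{-ry}y^{\alpha-1}dy
=\Gamma(\alpha)\zeta(1+\alpha)=z_\alpha.$$
So $H(m)\sim(z_\alpha/B)\,m\Lambda$. If $B<z_\alpha$, then
Lemma~\ref{first} gives $K(N_*)\ge K(N_+)>m$ with high probability.

Let $B>z_\alpha$. Lemma~\ref{lln} gives $\sum_ih(y_i)^2=O(m\Lambda)$,
which implies \eqref{lind} for $N=N_-$. By Proposition~\ref{upper} and
\eqref{KD}, with high probability
$K(N_*)=D(N_*)\le D(N_-)\le(1+o(1))m$.
\end{proof}

\section{Teaching without foresight}

An online teacher \emph{succeeds with $m$ words} if he keeps at most
$m$ of the first $N_*$ words and these form a lesson.

The reason for a new constant is the following. Lemma~\ref{first} says
that the selection can afford a total relative entropy of about
$m\Lambda$. Without foresight it can afford about $\Lambda$ for each
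word kept, and what is not spent early cannot be saved for later. To
account for this, we divide the lesson into $d$ equal stages, with one
Lagrange multiplier for each.

\subsection{The variational constant}

\begin{definition}\label{kappadef}
Let $\lambda_1,\dots,\lambda_d$ be positive numbers with average $1$.
Define functions on $(0,\infty)$ by $V_d=+\infty$ and
$$V_{j-1}(y)=-\lambda_j\log\left(1-e^{-y/d}
+e^{-y/d}e^{-V_j(y)/\lambda_j}\right),\qquad j=d,\dots,1.$$
Put
$$\mathcal P(\lambda)=\int_0^\infty V_0(y)\,y^{\alpha-1}dy,\qquad
\kappa_\alpha=\sup_{d,\lambda}\mathcal P(\lambda).$$
\end{definition}

For $j<d$ we have $0\le V_j(y)\le d\cdot h(y/d)$, so Lemma~\ref{lln}
applies to $V_0$. If all $\lambda_j=1$, then $V_0=h$ and
$\mathcal P(\lambda)=z_\alpha$.

We shall need the dual description. Write
$$\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad
\phi(\theta)=\theta\log\theta-\theta+1.$$
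A \emph{schedule} is a list of measurable functions
$1=u_0\ge u_1\ge\dots\ge u_{d-1}>u_d=0$ on $(0,\infty)$. Here $u_j(y)$
should be thought of as the fraction of concepts of type $y$ that
remain after stage $j$. The \emph{cost} of stage $j$ is
$$C_j(u)=d\cdot\int u_{j-1}\,\kl\bigl(u_j/u_{j-1},\,e^{-y/d}\bigr)\,d\nu.$$

\begin{lemma}\label{dual}
For every schedule with $d$ stages and every $\lambda$ of length $d$,
we have $\mathcal P(\lambda)\le\max_jC_j(u)$. Conversely, if
$B>\kappa_\alpha$, then for every $d$ there is a schedule with all
$C_j(u)\le B$.
\end{lemma}

\begin{proof}
The Gibbs variational formula, with $0\cdot\infty=0$, says that
$$V_{j-1}=\min_{0\le a\le1}
\bigl\{\lambda_j\kl(a,e^{-y/d})+aV_j\bigr\}.$$
The minimizer $a_j(y)$ is positive for $j<d$ and zero for $j=d$. Take
$a=u_j/u_{j-1}$, multiply by $u_{j-1}$, sum over $j$ and integrate.
This gives
$$\mathcal P(\lambda)\le\frac1d\sum_j\lambda_jC_j(u),$$
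with equality for the schedule $u_j=a_1\cdots a_j$. The first
assertion follows.

Let $\mathcal C\subset\mathbb R^d$ consist of the vectors that
dominate the cost vector of some schedule. It is nonempty and closed
upward. It is convex, because each $C_j$ is convex by the log-sum
inequality. Suppose that $(B,\dots,B)\notin\mathcal C$. Separation
gives nonnegative numbers $\mu_j$ of average $1$ with
$\frac1d\sum_j\mu_jx_j\ge B$ on $\mathcal C$. Take
$\lambda_j=(1-\eps)\mu_j+\eps$. Costs are nonnegative, so the case of
equality above gives $\mathcal P(\lambda)\ge(1-\eps)B$. For small
$\eps$ this contradicts $B>\kappa_\alpha$.
\end{proof}

\begin{proposition}\label{gap}
Let $J_\alpha=\int_1^\infty\phi(\theta)^{1/(1+\alpha)}\theta^{-2}\,d\theta$.
Then
$$z_\alpha<\kappa_\alpha\le\Gamma(1+\alpha)J_\alpha^{1+\alpha}<\infty.$$
In particular, $\pi^2/6<\kappa_1\le4$.
\end{proposition}

\begin{proof}
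Take $d=2$ and $\lambda=(1-\eps,1+\eps)$. With $x=e^{-y/2}$,
$$V_0=-(1-\eps)\log\left(1-x+x(1-x)^{(1+\eps)/(1-\eps)}\right).$$
For small $\eps$, the derivative in $\eps$ is bounded by a constant
times $h(y/2)$, so we may differentiate under the integral. At
$\eps=0$ the derivative equals
$$\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}{1+x}>0.$$
Hence $\kappa_\alpha>z_\alpha$.

For the upper bound, let $\Theta(s)$ be the increasing function with
$\Theta(0)=0$, $\Theta'\ge1$ and
$\phi(\Theta')=(J_\alpha\Theta)^{1+\alpha}$. Using $\theta=\Theta'$ as
a parameter and integrating by parts, we see that it reaches infinity
at time
$$\int\frac{d\Theta}{\theta}
=\int_1^\infty\frac{\Theta}{\theta^2}\,d\theta=1.$$
Take $u_j=e^{-y\Theta(j/d)}$. Compare a lifetime of hazard rate
$y\Theta'(s)$ with one of hazard rate $y$, both observed during stage
$j$. Recording only whether the stage is survived cannot increase
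relative entropy, so
$$u_{j-1}\kl(u_j/u_{j-1},e^{-y/d})
\le\int_{(j-1)/d}^{j/d}e^{-y\Theta(s)}\,y\,\phi(\Theta'(s))\,ds.$$
Integration against $\nu$ gives
$C_j(u)\le\Gamma(1+\alpha)J_\alpha^{1+\alpha}$, and Lemma~\ref{dual}
applies. Finally, the Cauchy--Schwarz inequality with $t=1/\sqrt2$
gives
\[
J_1^2\le\int_1^\infty\phi(\theta)\theta^{-2-t}d\theta
\int_1^\infty\theta^{-2+t}d\theta=\frac1{t^2(1+t)}\cdot\frac1{1-t}=4.
\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{onlower}
If $B<\kappa_\alpha$, the probability that an online teacher succeeds
with $m(B)$ words tends to $0$, uniformly over all teachers.
\end{theorem}

\begin{proof}
Choose $d$ and $\lambda$ with $\mathcal P(\lambda)>B$. Round $m(B)$ up
to a multiple $m=dk$ of $d$. Follow the teacher until he has kept $m$
words or read $N_+$ words. In the second case, keep further words
until there are $m$. It suffices to show that these $m$ words are
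unlikely to be a lesson.

Let $T_j$ be the time at which the $jk$-th word is kept, with $T_0=0$.
Let $U_j$ be the set of survivors of the first $jk$ kept words, and
put
$$\Phi_j=\sum_{i\in U_j}V_j(y_i).$$
If the $m$ words are a lesson, then $\Phi_d=0$.

Condition on everything up to the stopping time $T_{j-1}$. The
subsequent words are fresh. For a fixed set $A$ of $k$ among the next
$N_++m$ positions, let $\Phi_j^A$ be the value that $\Phi_j$ would
take if the words of $A$ were kept. Since $p_i^k=e^{-y_i/d}$,
$$\E e^{-\Phi_j^A/\lambda_j}
=\prod_{i\in U_{j-1}}\left(1-p_i^k+p_i^ke^{-V_j(y_i)/\lambda_j}\right)
=e^{-\Phi_{j-1}/\lambda_j}.$$
Apply Markov's inequality and a union bound over $A$. With probability
at least $1-e^{-k}$, whichever set the teacher chooses,
$$\Phi_j\ge\Phi_{j-1}-\lambda_j\left(\log\binom{N_++m}{k}+k\right)
\ge\Phi_{j-1}-(1+o(1))\lambda_jk\Lambda.$$
Summing over $j$, we get $\Phi_d\ge\Phi_0-(1+o(1))m\Lambda$ with high
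probability. But $\Phi_0\sim(\mathcal P(\lambda)/B)\,m\Lambda$ by
Lemma~\ref{lln} and \eqref{rel}. Hence $\Phi_d>0$.
\end{proof}

\subsection{An optimal teacher}

\begin{theorem}\label{onupper}
There is an online teacher who, with high probability, succeeds with
$(1+o(1))\,m(\kappa_\alpha)$ words.
\end{theorem}

\begin{proof}
Fix $\kappa_\alpha<B'<B$ and $\delta\in(0,1)$. We shall choose a large
$Y$, and then a large $d$. Both are held fixed as $n\to\infty$, and
implied constants may depend on them. Let $m\sim m(B)$ be a multiple
of $d$. Take a schedule with $d$ stages and costs at most $B'$. Call
concept $i$ \emph{tracked} if $y_i\in I=[1/Y,Y]$. On $I$ define
$$\sigma=1-e^{-y/d},\qquad b_j=1-u_j/u_{j-1},\qquad
\theta_j=b_j/\sigma.$$
The functions $\theta_j$ are bounded on $I$. The inequality
$x\log(x/z)\ge x-z$ gives
\begin{equation}\label{klphi}
\kl(1-b_j,1-\sigma)\ge\sigma\phi(\theta_j)\ge b_j(\log\theta_j-1).
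\end{equation}
Since $\sigma\ge(y/d)e^{-Y/d}$, it follows that for large $d$
\begin{equation}\label{rate}
\int_Iu_{j-1}\,y\,\phi(\theta_j)\,d\nu\le e^{Y/d}B'=:B''<B.
\end{equation}

\smallskip\noindent\emph{Step 1: an ideal process.}
The process has $d$ stages of $m/d$ steps each, and the tracked
concepts evolve independently. All are \emph{active} at first. At each
step of stage $j$, an \emph{ideal word} hits each active concept $i$
with probability $\theta_j(y_i)q_i$, which is $O(1/m)$. The concepts
hit become inactive. At the end of stage $j$, an active concept stays
active with probability
$$\min\left(1,\frac{1-b_j}{(1-\theta_jq_i)^{m/d}}\right),$$
where the functions are evaluated at $y_i$. Otherwise it is
\emph{dropped}.

Thus concept $i$ is active at the start of stage $j$ with probability
at most $u_{j-1}(y_i)$, and no concept is active at the end. Since
$q_im/d\ge\sigma(y_i)$, the probability of being dropped in stage $j$
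is at most
$$u_{j-1}(e^{-b_j}-1+b_j)\le u_{j-1}b_j^2.$$
Where $b_j>d^{-1/2}$ we have $\theta_j>\sqrt d/Y$, and \eqref{klphi}
bounds $b_j$ in terms of the cost. Elsewhere
$b_j^2\le d^{-1/2}b_j$, and $\sum_ju_{j-1}b_j=1$. So the expected
number of dropped concepts is at most $(\eps_d+o(1))M$, where
$$\eps_d=\frac{\nu(I)}{\sqrt d}+\frac{B'}{\log(\sqrt d/(eY))}
\to0\qquad(d\to\infty).$$

At a given step, let $\iota$ be the logarithm of the likelihood ratio
between the law of the ideal word and that of a real word, both
restricted to the active concepts. Evaluated at the ideal word,
$\iota$ is a sum of independent terms, one for each tracked concept,
with inactive concepts contributing zero. Each term has second moment
$O(1/m)$, and
$$\kl(\theta_jq_i,q_i)=q_i\phi(\theta_j)+O(m^{-2}),\qquad q_i\le y_i/m.$$
By Lemma~\ref{lln}, \eqref{rel} and \eqref{rate}, uniformly over the
steps,
$$\E\iota\le(B''/B+o(1))\Lambda,\qquad
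\operatorname{Var}\iota=O(\Lambda).$$
Fix $\rho\in(B''/B,1)$, and call the step \emph{bad} if
$\iota>\rho\Lambda$. By Chebyshev's inequality this has probability
$O(1/\Lambda)$. The number of concepts hit in one step has second
moment $O(\Lambda^2)$. By the Cauchy--Schwarz inequality, the expected
total number hit in bad steps is $O(m\sqrt\Lambda)=o(M)$.

\smallskip\noindent\emph{Step 2: following the ideal process.}
At each step the teacher privately draws a trial word $v$ from the
ideal law.
\begin{itemize}
\item If $\iota(v)>\rho\Lambda$, he uses $v$ as the ideal word, and
keeps the next word of the stream, whatever it is.
\item Otherwise he discards $v$ and reads the stream, accepting a word
$w$ with probability
$e^{\iota(w)-\rho\Lambda}\mathbf 1\{\iota(w)\le\rho\Lambda\}$. He
keeps the first word accepted, and uses its restriction to the active
concepts as the ideal word.
\end{itemize}
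In the second case, the restriction has the ideal law conditioned on
$\iota\le\rho\Lambda$. So the ideal process has exactly the law
described in Step 1. If $Q$ is the conditional probability of the
second case, each word read in that case is accepted with probability
$Qe^{-\rho\Lambda}$. Hence the expected number of words read in all
$m$ steps is at most $m(1+e^{\rho\Lambda})=o(N_-)$.

Let $U$ be the set of survivors of the $m$ kept words, and let
$k=\lceil\delta m\rceil$. A tracked member of $U$ was either dropped
or hit in a bad step. The untracked concepts played no part in the
selection, so each survives with probability $p_i^m$. By
\eqref{compare},
$$\frac{\E W_k(U)}M\le C_\delta\int_{I^c}h\,d\nu
+\bigl(C_\delta+h(1/Y)\bigr)\eps_d+o(1).$$
Given $\eta>0$, choose $Y$ and then $d$ to make this at most $\eta$
for large $n$. Now apply Corollary~\ref{finish} with $L=\Lambda$.
Except with probability $4\eta/(\delta B)+o(1)$, by time $N_-/2$ the
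teacher has kept at most $m+5k$ words, and at most $4k$ concepts
survive.

\smallskip\noindent\emph{Step 3: finishing in time.}
From then on the teacher keeps each word that eliminates a survivor,
which adds at most $4k$ words. Call concept $i$ \emph{slow} if
$y_i\le\Lambda^{-2/\alpha}$. The probability that some concept which
is not slow survives a further $\lfloor N_-/2\rfloor$ words is at most
$$n\exp\left(-\frac{\lfloor N_-/2\rfloor}{m\Lambda^{2/\alpha}}\right).$$
This tends to $0$, by \eqref{rel} and because $\log n=O(\Lambda)$.

The slow concepts are handled separately from the very start: for each
of them, the teacher also keeps the first word of the stream that
eliminates it. Steps 1 and 2 take no account of these extra words. All
of them arrive by time $k_0\le N_*$, and their expected number is
$O(M/\Lambda^2)=o(m)$.

The teacher therefore succeeds with $(1+9\delta+o(1))\,m(B)$ words,
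except with probability $4\eta/(\delta B)+o(1)$. Here $\eta$, $\delta$
and $B-\kappa_\alpha$ may be taken arbitrarily small, with $\eta$
chosen last. A diagonal argument completes the proof.
\end{proof}

\section{The teachers compared}

Theorems \ref{offline}, \ref{onlower} and \ref{onupper}, together with
Proposition~\ref{gap}, give the following. Theorem~\ref{A} is the case
$N_0=0$.

\begin{theorem}\label{main}
Assume the independence hypothesis and \eqref{dens}. Let
$\log(1+N_0)=o(n)$, let the first $\max(N_0,k_0)$ words be available,
and define $m(B)$ by \eqref{scale}. Then:
\begin{itemize}
\item with high probability, the shortest lesson has
$(1+o(1))\,m(z_\alpha)$ words, where
$z_\alpha=\Gamma(\alpha)\zeta(1+\alpha)$;
\item with high probability, a suitable online teacher succeeds with
$(1+o(1))\,m(\kappa_\alpha)$ words, while for $B<\kappa_\alpha$ every
online teacher fails with $m(B)$ words;
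\item the ratio $(\kappa_\alpha/z_\alpha)^{1/(1+\alpha)}$ of these two
lengths is finite, strictly greater than $1$, and independent of $c$
and $N_0$.
\end{itemize}
\end{theorem}

For uniform overlaps and $N_0=0$, the student hears the following
numbers of words.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
no selection & of order $n$\\
words that eliminate a new concept & $\sim\sqrt{\pi n}$\\
best online teacher & $\sim\sqrt{2\kappa_1n/\log n}$\\
best teacher with foresight & $\sim\sqrt{(\pi^2/3)\,n/\log n}$
\end{tabular}
\end{center}
For every $\alpha$, discarding the uninformative words lowers the
exponent from $1/\alpha$ to $1/(1+\alpha)$. This is sublinear even
when $\alpha<1$, where all three learners of \cite{R} need
superlinear time. Discarding most of the informative words as well
gains a further factor of order $(\log n)^{1/(1+\alpha)}$, and
foresight gains a constant factor beyond that.

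We have no closed form for $\kappa_\alpha$. The online teacher is
explicit once a schedule has been chosen, whereas the planting
argument gives no algorithm. We do not know whether a polynomial-time
teacher who sees all the words can achieve a constant below
$\kappa_\alpha$.

\begin{thebibliography}{99}

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang,
\emph{Improved bounds for the sunflower lemma}, Ann. of Math. 194
(2021), 795--815.

\bibitem{ADG} G.~Arpino, D.~Dmitriev and N.~Grometto, \emph{Greedy
heuristics and linear relaxations for the random hitting set problem},
arXiv:2305.05565.

\bibitem{BBSV} P.~Balister, B.~Bollob\'as, J.~Sahasrabudhe and
A.~Veremyev, \emph{Dense subgraphs in random graphs}, Discrete Appl.
Math. 260 (2019).

\bibitem{CAL} D.~Cohn, L.~Atlas and R.~Ladner, \emph{Improving
generalization with active learning}, Machine Learning 15 (1994).

\bibitem{EMS} A.~El Alaoui, A.~Montanari and M.~Sellke,
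\emph{Optimization of mean-field spin glasses}, Ann. Probab. 49
(2021).

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park,
\emph{Thresholds versus fractional expectation-thresholds}, Ann. of
Math. 194 (2021), 475--495.

\bibitem{GKW} D.~Gamarnik, E.~K{\i}z{\i}lda\u{g} and L.~Warnke,
\emph{Optimal hardness of online algorithms for large independent
sets}, preprint, 2025.

\bibitem{GK} S.~Goldman and M.~Kearns, \emph{On the complexity of
teaching}, J. Comput. System Sci. 50 (1995).

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester and
J.~Radhakrishnan, \emph{The communication complexity of correlation},
IEEE Trans. Inform. Theory 56 (2010).

\bibitem{HS} B.~Huang and M.~Sellke, \emph{Tight Lipschitz hardness
for optimizing mean field spin glasses}, Proc. FOCS 2022.

\bibitem{Ka} S.~Karlin, \emph{Central limit theorems for certain
infinite urn schemes}, J. Math. Mech. 17 (1967), 373--401.

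\bibitem{KR} N.~Komarova and I.~Rivin, \emph{Mathematics of learning},
arXiv:math/0105235.

\bibitem{LZ} M.~Lovig and I.~Zadik, \emph{On the MCMC performance in
Bernoulli group testing and the random max-set cover problem},
preprint, 2024.

\bibitem{Ma} Y.~Ma, R.~Nowak, P.~Rigollet, X.~Zhang and X.~Zhu,
\emph{Teacher improves learning by selecting a training subset}, Proc.
AISTATS 2018.

\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik, \emph{A
second moment proof of the spread lemma}, arXiv:2209.11347.

\bibitem{R} I.~Rivin, \emph{The performance of the batch learning
algorithm}, arXiv:cs/0201009.

\bibitem{V} C.~Vercellis, \emph{A probabilistic analysis of the set
covering problem}, Ann. Oper. Res. 1 (1984).

\bibitem{WHE} Y.~Wiener, S.~Hanneke and R.~El-Yaniv, \emph{A
compression technique for analyzing disagreement-based active
learning}, arXiv:1404.1504.

\end{thebibliography}

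\end{document}
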